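\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Augmented Equivariant Neural ODEs\\and Maps Homotopic to the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper, we determine which maps of a manifold $M$ can be approximated by augmented equivariant neural ordinary differential equations (NODEs). Andersdotter, Persson and Ohlsson stated that second-order NODEs, whose state space is $TM$, approximate every equivariant diffeomorphism of a connected $M$. This requires a further hypothesis: over compact sets of orbits, the target must be equivariantly homotopic to the identity. First, we prove that this condition is also sufficient for time-dependent second-order NODEs started from rest. The result holds in every dimension and for every proper action with one orbit type, including trivial and free actions. Second, we show that the diffeomorphisms are then realised exactly, and that the approximation theorem extends to all continuous equivariant maps. Each of these two statements leaves one low-dimensional case open. Finally, for an arbitrary proper action, we show that every smooth map satisfying the condition is realised exactly by a NODE of order $2\dim M+3$, and that order two does not suffice for this.
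\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A neural ordinary differential equation (NODE)~\cite{Chen} transforms its input by following a learned vector field for unit time. On a manifold $M$ the resulting map is a diffeomorphism isotopic to the identity, and it is equivariant under a group $G$ whenever the vector field is~\cite{Kohler,Katsman}. To represent other maps one augments the model: the equation is solved on a larger space, and the solution is projected back to $M$~\cite{Dupont,Zhang}.

Andersdotter, Persson and Ohlsson~\cite{APO} proposed the tangent bundle as the larger space. Their model is the second-order Cauchy problem
\begin{equation}\label{eq:second}
 \ddot u=\psi(t,u,\dot u)\,,\qquad u(0)=p\,,\quad \dot u(0)=0\,,
\end{equation}
with output $u(1)$. It needs no structure beyond $M$ and the action of $G$, and its equivariant right-hand sides can be parameterised by differential invariants. Their universality theorem~\cite[Theorems 4.1 and 4.5, Corollaries 4.2 and 4.6]{APO} states that the model approximates every equivariant diffeomorphism $h$ of a connected manifold.

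The argument there joins each $p$ to $h(p)$ by a path, but does not make the paths depend continuously on $p$. In general this cannot be done. The solutions of~\eqref{eq:second} form a homotopy from the identity to the output, so that a reflection of a sphere, for instance, cannot be approximated. The question is therefore whether homotopy is the \emph{only} obstruction.

A positive answer has to overcome two difficulties. The states $(u,\dot u)$ must form an embedded copy of $M$ in $TM$ at every time, and since $\dim TM=2\dim M$, double points cannot be removed by a small perturbation. Moreover, the extra coordinates cannot be chosen freely, because they are the time derivative of the original ones. We deal with the first difficulty by embedding theory and with the second by rapid oscillations.

\subsection{Summary of results}
Throughout, $G$ is a Lie group acting properly on a connected $n$-manifold $M$. Every action of a compact group is proper. We call a continuous equivariant map $h:M\to M$ \emph{admissible} if, over each compact subset of $M/G$, it is equivariantly homotopic to the inclusion. Approximation and exact realisation are also understood over compact subsets of $M/G$, so they are global when $M$ is compact.

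After collecting background material in \S\ref{sec:prelim}, we show in \S\ref{sec:framework} that only admissible maps can be approximated (Theorem~\ref{thm:obstruction}) and that isotopies of the zero section can be converted into NODEs (Theorem~\ref{thm:conversion}). We construct such isotopies in $TM$ in \S\ref{sec:universality}, and in higher-order tangent bundles in \S\ref{sec:higher}. Our main results are the following.

\begin{itemize}
\item If the action has one orbit type, an equivariant diffeomorphism can be approximated by equivariant NODEs~\eqref{eq:second} \emph{if and only if} it is admissible. There is no restriction on the dimension or topology of $M$ (Theorem~\ref{thm:main}(i)).
\item Admissible diffeomorphisms are then realised \emph{exactly}, except possibly when $M/G$ is a closed $3$-manifold. All admissible \emph{continuous maps}, invertible or not, can be approximated, except possibly when $M/G$ is $S^2$ or $\RP^2$ (Theorem~\ref{thm:main}(ii),(iii)). In the excepted cases we obtain the same conclusions with equations of order three.
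\item For \emph{every} proper action, the maps realised exactly by equivariant NODEs of order $2n+3$ are precisely the smooth admissible maps (Theorem~\ref{thm:higher}). This is false at order two (Example~\ref{ex:order}). These maps can also be embedded in autonomous equivariant flows on higher-order tangent bundles (Theorem~\ref{thm:flow}).
\end{itemize}

We allow $\psi$ to depend on $t$. In~\cite{APO} the model is first written in autonomous form, but $t$ is one of the invariants in its general form~\cite[Theorem 4.7 and Example 4.9]{APO}. The obstruction applies to both versions. Our positive results use time dependence, apart from Theorem~\ref{thm:flow}.

\subsection{Related work}
\paragraph{Augmentation in Euclidean space}
Augmented NODEs were introduced in~\cite{Dupont}, and their universality for homeomorphisms of $\R^n$ was proved in~\cite{Zhang}. Exact representation by various architectures is studied in~\cite{Kuehn}, augmented equivariant flows in~\cite{Bose}, and second-order models in~\cite{Norcliffe,RuizBalet}. In $\R^{2n}$ the extra coordinates can store a copy of the input. This device is not available in $TM$, since a closed $n$-manifold does not embed in a tangent space.

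\paragraph{Approximation on manifolds}
Controllability methods give realisation and approximation theorems for diffeomorphisms isotopic to the identity~\cite{Agrachev,Elam23}, and for Hamiltonian diffeomorphisms in the case of certain mechanical systems~\cite{Kazandjian}. The closest recent work is~\cite{Elam26}. It proves that non-augmented flows on compact manifolds of dimension at least two approximate all measurable maps in $L^2$. In the spirit of~\cite{Kratsios}, it also observes that on a closed manifold uniform approximation requires the target to be homotopic to the identity. Theorem~\ref{thm:obstruction} is the same observation for augmented equivariant models. Our contribution is the converse, which to our knowledge is new even for the trivial group.

\paragraph{Embedding theory and convex integration}
Lifting a map to an embedding by studying its double point manifold is an approach developed by Akhmetiev and Melikhov~\cite{Melikhov,AM}, among others, for targets $M\times\R^k$. We follow it in Lemma~\ref{lem:lift}, where the point is that the obstruction in $TM$ vanishes for maps homotopic to the identity. Our isotopies rest on theorems of Hudson and Haefliger, recalled in \S\ref{sec:topology}. The oscillations in \S\ref{sec:conversion} are in the tradition of the convex integration of Nash and Gromov; see~\cite{EM}.

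\section{Mathematical preliminaries}\label{sec:prelim}
In this section, we fix our notation and state the results that we use without proof. The manifold $M$ is smooth, connected and without boundary, and $I=[0,1]$. The group $G$ need not be connected.

\subsection{Proper group actions}
A proper smooth action admits invariant cut-off functions~\cite{Palais} and a complete invariant Riemannian metric~\cite{Kankaanrinta}. We fix such a metric on $M$. A closed invariant set $K$ is \emph{cocompact} if $K/G$ is compact. A \emph{$G$-homotopy} is a homotopy through equivariant maps.

The injectivity radius is bounded below on cocompact sets. Hence an equivariant map on $K$ that is uniformly close enough to a given one is $G$-homotopic to it along short geodesics. Continuous equivariant maps and homotopies can be approximated uniformly on cocompact sets by smooth equivariant ones, for example by the mollification of~\cite{Karcher}, which commutes with isometries.

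A smooth map on $K$ is understood to be defined on an invariant neighbourhood of $K$. It is an \emph{embedding of $K$} if it is injective on $K$ and its differential is injective at each point of $K$. An \emph{isotopy} is a smooth family of embeddings. We will use the following stability property.

\begin{lemma}\label{lem:open}
Let $f_\lambda$ be a smooth family of equivariant maps from a cocompact set $K$ to a proper $G$-manifold. The set of $\lambda$ for which $f_\lambda$ is an embedding of $K$ is open.
\end{lemma}
\begin{proof}
Write $K=GK_0$ with $K_0$ compact. Injectivity of the differential is an open condition by compactness of $K_0$. Suppose that $f_\lambda$ is an embedding, $\lambda_i\to\lambda$, and $f_{\lambda_i}(p_i)=f_{\lambda_i}(g_iq_i)$ with $p_i,q_i\in K_0$ and $p_i\neq g_iq_i$. By properness the $g_i$ stay in a compact set. Along a subsequence, $p_i$ and $g_iq_i$ converge, and their limits agree because $f_\lambda$ is injective. But the $f_{\lambda_i}$ are eventually injective on a fixed neighbourhood of this limit, which is a contradiction.
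\end{proof}

\subsection{Actions with one orbit type}\label{sec:oneorbit}
The action has \emph{one orbit type} if all isotropy groups are conjugate to a single subgroup $H$. In this case the slice theorem~\cite{Palais,Bredon} shows that $B=M/G$ is a manifold, that the fixed set $M^H$ is a principal bundle over $B$ with group $W=N_G(H)/H$, and that $M=G/H\times_W M^H$. We put
\[
 b=\dim B\,,\qquad d=\dim W\,.
\]
The vectors $v\in T_pM$ fixed by the isotropy group of $p$ form an invariant subbundle $V\subset TM$ with the same orbit type. Its quotient
\[
 E=V/G=T(M^H)/W
\]
is a vector bundle of rank $b+d$ over $B$, and $V$ is the pull-back of $E$ to $M$. If $d=0$, then $M^H\to B$ is a covering and $E=TB$. For the trivial group, $B=M$ and $V=E=TM$.

Let $N\subset B$ be a compact submanifold of codimension zero, $K\subset M$ its preimage, and $Y$ one of $M$, $V$ and $V\oplus V$. Equivariant maps $e:K\to Y$ correspond to maps of principal $W$-bundles $K^H\to Y^H$. We write $\bar e:N\to Y/G$ for the quotient map. Local triviality and the covering homotopy theorem give the following.
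\begin{itemize}
\item[(L1)] A smooth equivariant map $e$ is an embedding if and only if $\bar e$ is.
\item[(L2)] Every homotopy of $\bar e$ lifts to a $G$-homotopy of $e$. If the quotient of a $G$-homotopy from $e_0$ to $e_1$ is homotopic relative to its ends to $F$, then $F$ has a lift from $e_0$ to $e_1$. The lifts can be chosen smooth when the homotopy to be lifted and the prescribed ends are smooth.
\end{itemize}

\subsection{Embedding and isotopy theorems}\label{sec:topology}
We need three classical results. The first concerns piecewise linear (PL) manifolds. Ambient isotopies always start at the identity.

\begin{theorem}[Hudson~\cite{Hudson67,Hudson70}]\label{thm:hudson}
Let $X$ and $Y$ be compact connected PL manifolds of dimensions $m$ and $q\geq m+3$.
\begin{itemize}
\item[(i)] Let $f:X\to Y$ satisfy $f^{-1}(\partial Y)=\partial X$ and restrict to a PL embedding of $\partial X$. If $\pi_i(f)=0$ for $i\leq 2m-q+1$ and $\pi_i(X)=0$ for $i\leq 3m-2q+2$, then $f$ is homotopic relative to $\partial X$ to a PL embedding taking interior to interior.
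\item[(ii)] Let $X$ be closed and let $c:X\times I\to(\Int Y)\times I$ be a PL embedding with $c^{-1}(Y\times\{i\})=X\times\{i\}$ for $i=0,1$. Let $c_0:X\to Y$ be its initial end. There is an ambient isotopy $\Theta_s$ of $Y\times I$, fixed on $Y\times\{0\}\cup\partial Y\times I$, with $\Theta_1\circ(c_0\times\id)=c$.
\end{itemize}
\end{theorem}

\begin{theorem}[Haefliger's approximation theorem~\cite{HaefligerBull,Haefliger}]\label{thm:haefliger}
Let $X$ be a closed smooth $m$-manifold and $Y$ a smooth $q$-manifold with $2q>3(m+1)$. A homotopy through topological embeddings between two smooth embeddings $X\to Y$ can be uniformly approximated by a smooth isotopy between them.
\end{theorem}

\begin{theorem}[{\cite[Corollary 1.3 and \S6]{EK}, \cite[Lemma 2 and \S5]{Muller}}]\label{thm:fragment}
A compactly supported ambient topological isotopy of a smooth $q$-manifold without boundary is a finite composition of ambient isotopies, each compactly supported in an open coordinate ball. If $q\geq5$, every compactly supported homeomorphism of an open $q$-ball is a uniform limit of compactly supported diffeomorphisms.
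\end{theorem}

The last statement goes back to Munkres, Connell and Bing. We also use transversality, smooth triangulations~\cite{Munkres}, the Whitney trick~\cite{Whitney},~\cite[\S6]{MilnorH}, and the Smale--Hirsch theorem~\cite{Hirsch,EM}. The latter says that, in positive codimension, the space of immersions is weakly equivalent to the space of fibrewise injective maps of tangent bundles.

\section{Geometric framework}\label{sec:framework}
In this section, we define augmented NODEs of any order and identify the obstruction to their universality. We then reduce the construction of a NODE with a given output to the construction of an isotopy.

\subsection{Augmented NODEs and the homotopy obstruction}
For $k\geq1$ let $T^kM=TM\oplus\dots\oplus TM$, with $k$ summands. We denote the projection of any vector bundle by $\pi$ and its zero section by $z$. For a curve $u$ in $M$ we put
\[
 j^ku=(\dot u,\nabla_t\dot u,\dots,\nabla_t^{k-1}\dot u)\,.
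\]
This identifies the bundle of $k$-jets of curves equivariantly with $T^kM$.

\begin{definition}[Augmented equivariant NODE]
An \emph{equivariant NODE of order $k+1$} is a Cauchy problem
\begin{equation}\label{eq:node}
 \nabla_t^k\dot u=\psi(t,j^ku)\,,\qquad j^ku(0)=z(p)\,,
\end{equation}
whose solutions exist on $I$ for all $p\in M$. Here $\psi:I\times T^kM\to TM$ is smooth and equivariant, with $\psi(t,v)\in T_{\pi v}M$. Its \emph{output} is the map $h_\psi(p)=u(1)$.
\end{definition}

Every explicit $G$-symmetric equation of order $k+1$ can be written as in~\eqref{eq:node}, so the class of models does not depend on the metric. For $k=1$ it is the model~\eqref{eq:second}.

\begin{definition}
A continuous equivariant map $h:M\to M$ is
\begin{itemize}
\item \emph{admissible} if, for each cocompact $K$, the map $h|_K:K\to M$ is $G$-homotopic to the inclusion;
\item \emph{realisable at order $k+1$} if, on each cocompact $K$, it equals the output of some equivariant NODE of that order;
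\item \emph{approximable at order $k+1$} if, on each cocompact $K$, it is a uniform limit of such outputs.
\end{itemize}
\end{definition}

If $M/G$ is compact, admissible simply means $G$-homotopic to the identity.

\begin{theorem}\label{thm:obstruction}
A map that is approximable at some order is admissible. This remains true if~\eqref{eq:node} is replaced by any equivariant flow on $T^kM$, and $z$ by any continuous equivariant section.
\end{theorem}
\begin{proof}
The projections to $M$ of the trajectories form a $G$-homotopy from the identity to the output. An output sufficiently close to $h$ on $K$ is $G$-homotopic to $h|_K$ along short geodesics.
\end{proof}

\begin{example}\label{ex:spheres}
Let $G$ be trivial and $h$ a reflection of the unit sphere $S^n$. Every output has degree one and is therefore antipodal to $h$ at some point. Its uniform distance from $h$ is the diameter of the sphere.

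Next, let $\SO(n+1)$ act on $S^n$ with $n\geq2$. The isotropy group of $p$ fixes only $\pm p$, so every $G$-homotopy of the identity is constant. The antipodal map is equivariant but not admissible, although for odd $n$ it is isotopic to the identity. Thus~\cite[Corollaries 4.2 and 4.6]{APO} do not hold without an additional hypothesis.
\end{example}

\subsection{From isotopies to NODEs}\label{sec:conversion}
A family of curves solves a common equation as soon as its jets stay embedded. The next lemma is a precise form of this idea, which also underlies~\cite[\S4]{APO}.

\begin{lemma}\label{lem:criterion}
Let $K$ be cocompact and let $u:I\times K\to M$ be smooth and equivariant. Suppose that the maps $p\mapsto j^ku(t,p)$ form an isotopy of $K$ starting at $z$. Then $u(1,\cdot)=h_\psi$ on $K$ for an equivariant NODE of order $k+1$.
\end{lemma}
\begin{proof}
The map $J(t,p)=(t,j^ku(t,p))$ is injective and immersive on $I\times K$. It is proper there, since $K$ is cocompact and the action on $T^kM$ is proper. Hence it is a homeomorphism onto a closed set $S\subset I\times T^kM$. Define $\psi$ on $S$ by $\psi\circ J=\nabla_t^k\dot u$. An immersion has smooth local left inverses, so $\psi$ extends smoothly near each point of $S$. A partition of unity gives a global extension $\psi_0$, as a section of $\pi^*TM$.

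By properness there is a smooth function $c\geq0$ on $T^kM$, whose support meets each cocompact set in a compact set, with $\int_Gc(g^{-1}v)\,\dd g=1$ for a left Haar measure. The average
\[
 \psi(t,v)=\int_G c(g^{-1}v)\;g\,\psi_0(t,g^{-1}v)\,\dd g
\]
is smooth and equivariant, and it has the prescribed values on $S$. Multiplying by an invariant cut-off function with cocompact support, equal to one on $S$, makes it bounded. Along any solution the quantities $|\nabla_t^{k-1}\dot u|,\dots,|\dot u|$ are then bounded, so solutions exist on $I$ by completeness. By uniqueness, those starting in $K$ are the given curves.
\end{proof}

A general isotopy in $T^kM$ does not consist of jets of curves. The following theorem shows that this constraint can be restored without changing the output.

\begin{theorem}\label{thm:conversion}
Let $K$ be cocompact and let $e_t:K\to T^kM$ be an equivariant isotopy with $e_0=z$. Assume that either
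\begin{itemize}
\item[(a)] $k$ is even, or
\item[(b)] $k=1$, the action has one orbit type, and $b+d\geq2$.
\end{itemize}
Then $\pi e_1=h_\psi$ on $K$ for an equivariant NODE of order $k+1$.
\end{theorem}
\begin{proof}
Put $U=T^kM$ in case (a) and $U=V$ in case (b). In case (b) the isotropy groups of $p$ and $\pi e_t(p)$ are nested, compact and conjugate, hence equal. Thus $e_t$ takes values in $U$ in both cases. We begin by constructing a smooth $2\pi$-periodic family of equivariant bundle maps $A(\theta):U\to TM$ over the identity such that
\begin{equation}\label{eq:loop}
 A(0)=0\,,\qquad \bigl(A'(\theta),\dots,A^{(k)}(\theta)\bigr):U\to T^kM\ \text{ is injective for all }\theta\,.
\end{equation}

In case (a), take
\[
 A(\theta)(v_1,\dots,v_k)=\sum_{j=1}^{k/2}\bigl(\sin(j\theta)\,v_{2j-1}+(1-\cos(j\theta))\,v_{2j}\bigr)\,.
\]
The derivatives of the $k$ coefficients form a basis of solutions of the equation $\prod_j(\partial_\theta^2+j^2)f=0$. Their Wronskian never vanishes, which is~\eqref{eq:loop}.

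In case (b), give $E$ a bundle metric and choose finitely many skew endomorphisms $J_i$ of $E$ which span the skew endomorphisms of every fibre. Choose non-zero periodic bump functions $\beta_i$ with disjoint supports, and put
\[
 R(\theta)=\exp\Bigl(\sum_i\beta_i(\theta)J_i\Bigr)\,,\qquad R_0=\frac1{2\pi}\int_0^{2\pi}R(\theta)\,\dd\theta\,.
\]
For a unit vector $v$, the loop $R(\theta)v$ lies in the unit sphere. It is not constant, since otherwise $J_iv=0$ for all $i$, which is impossible in rank at least two. Strict convexity of the ball gives $|R_0v|<1$, so $R(\theta)-R_0$ is invertible. It also has mean zero. Hence $A(\theta)=\int_0^\theta(R(s)-R_0)\,\dd s$, pulled back to $V$, is periodic and satisfies~\eqref{eq:loop}.

Now reparameterise the isotopy so that $e_t=z$ for $t$ near $0$. Using the Riemannian exponential map, define
\[
 \Gamma(\epsilon,\theta,t,p)=\exp_{\pi e_t(p)}\bigl(\epsilon A(\theta)e_t(p)\bigr)\,,\qquad
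 u(t,p)=\Gamma(\epsilon,t/\epsilon^2,t,p)\,.
\]
Consider the vector fields along $\Gamma$ given by
\[
 Y_1=\epsilon^{-1}\partial_\theta\Gamma+\epsilon\,\partial_t\Gamma\,,\qquad
 Y_{i+1}=\nabla_\theta Y_i+\epsilon^2\nabla_tY_i\,.
\]
By the chain rule,
\begin{equation}\label{eq:scaling}
 \nabla_t^{i-1}\dot u(t,p)=\epsilon^{1-2i}\,Y_i(\epsilon,t/\epsilon^2,t,p)\,.
\end{equation}
At $\epsilon=0$ the map $\Gamma=\pi e_t(p)$ does not depend on $\theta$. It follows that the $Y_i$ extend smoothly to $\epsilon=0$, where $Y_i=A^{(i)}(\theta)e_t(p)$. By~\eqref{eq:loop}, the map $p\mapsto(Y_1,\dots,Y_k)$ is then an embedding of $K$ for every $(\theta,t)$. These parameters range over the compact set $S^1\times I$. By Lemma~\ref{lem:open}, the map is an embedding for all $(\theta,t)$ once $\epsilon$ is small.

Fix such an $\epsilon>0$ with $\epsilon^{-2}\in2\pi\Z$. By~\eqref{eq:scaling}, $j^ku(t,\cdot)$ is an embedding of $K$ for every $t$. For $t$ near $0$ we have $u(t,p)=p$, and $A(\epsilon^{-2})=0$ gives $u(1,\cdot)=\pi e_1$. Lemma~\ref{lem:criterion} completes the proof.
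\end{proof}

\section{Augmentation and universality}\label{sec:universality}
In this section, the action has one orbit type and we use the notation of \S\ref{sec:oneorbit}. In view of Theorem~\ref{thm:conversion}, two tasks remain. We must lift the target map, at least approximately, to an embedding in $V$, and we must connect that embedding to the zero section by an isotopy.

\subsection{Lifting maps to embeddings}
A diffeomorphism $h$ has the obvious lift $z\circ h$. For other maps, general position in $E$ is enough when $d\geq1$. The following lemma treats the critical case $E=TB$.

\begin{lemma}\label{lem:lift}
Let $B$ be a Riemannian manifold of dimension $b\geq3$, and let $N,N'\subset B$ be compact submanifolds of codimension zero with $N\subset\Int N'$, where $N=N'=B$ is allowed. Let $f:N'\to B$ be homotopic to the inclusion. Then $f|_N$ is a uniform limit of maps $\pi e$, where $e:N\to TB$ is a smooth embedding.
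\end{lemma}
\begin{proof}
By multijet transversality, $z\circ f$ can be approximated by a smooth map $e:N'\to TB$ with two properties. It is an immersion whose only multiple points are finitely many transverse double points in the interior. In addition, $\pi e\times\pi e$ is transverse to the diagonal of $B$ at pairs of distinct interior points. We replace $f$ by $\pi e$. Then
\[
 C=\{(x,y)\in\Int N'\times\Int N' : x\neq y,\ f(x)=f(y)\}
\]
is a $b$-manifold, on which $\Z_2$ acts freely by exchanging $x$ and $y$. Let $\eta$ be the vector bundle over $C/\Z_2$ consisting of the triples $(x,y,v)$ with $v\in T_{f(x)}B$, modulo $(x,y,v)\sim(y,x,-v)$. The difference $\varsigma(x,y)=e(x)-e(y)$ is a section of $\eta$, and its zeros are the double points of $e$.

\emph{Step 1: the Euler class of $\eta$ vanishes.} We take this class with coefficients in the orientation system of $\eta$. Let $\Pi$ be the space of paths in $B$ modulo homotopies fixing the endpoints. It is a covering of $B\times B$, and $\Z_2$ acts on it by reversal of paths. The constant paths form a closed submanifold $B\subset\Pi$ with normal bundle $TB$, on which $\Z_2$ acts by $-1$. They are a section of the initial point map $\Pi\to B$, whose fibre is the universal cover of $B$. Hence $B\subset\Pi$ induces an isomorphism of fundamental groups. So does the inclusion of Borel constructions
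\[
 B'=B\times\RP^\infty\ \subset\ \Pi'=\Pi\times_{\Z_2}S^\infty\,.
\]
The orientation system of the normal bundle $\nu$ of $B'$ therefore extends to a local system $\mathcal O$ on $\Pi'$. The Thom class of $\nu$ gives a class $\tau\in H^b(\Pi';\mathcal O)$ which restricts to the Euler class of $\nu$ on $B'$, and to zero on $\Pi'\setminus B'$.

Let $f_t$ be a homotopy from the inclusion to $f$. For $(x,y)\in C$, let $\kappa_t(x,y)\in\Pi$ be the path which follows the homotopy from $f_t(x)$ to $f(x)=f(y)$, and then backwards to $f_t(y)$. This is a $\Z_2$-homotopy. As the action on $C$ is free, it induces a homotopy $\kappa_t:C/\Z_2\to\Pi'$. The map $\kappa_1$ takes values in $B'$ and $\kappa_1^*\nu=\eta$. The map $\kappa_0$ misses $B'$, because $x\neq y$. The Euler class of $\eta$ is thus $\kappa_1^*\tau=\kappa_0^*\tau=0$.

\emph{Step 2: pairing the double points.} Fix a small $\delta>0$. Call two distinct double points $(x_0,y_0)$ and $(x_1,y_1)$ of $e$ a \emph{$\delta$-pair} if they are joined by paths $x_s,y_s$ in $\Int N'$ such that
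\[
 \dist(\pi e(x_s),\pi e(y_s))<\delta\quad\text{for all }s\in I
\]
and their intersection signs are opposite. The signs are computed with orientations transported along the two paths and the canonical orientation of the manifold $TB$. We claim that, after a modification of $e$ which moves $\pi e$ by less than $\delta$, there are disjoint $\delta$-pairs containing all double points of $e|_N$.

Consider first a compact component of $C/\Z_2$. The Poincar\'e dual of the Euler class is the sum of the local indices of $\varsigma$ in the zeroth homology group with coefficients twisted by $w_1(C/\Z_2)+w_1(\eta)$. This group is $\Z$ or $\Z_2$. By Step 1, in either case the zeros can be arranged in pairs, each joined by a path along which the two indices are opposite. Lift such a path to a path $(x_s,y_s)$ in $C$. At a double point, $\dd e_x-\dd e_y$ maps the exact sequence
\[
 0\to T_{(x,y)}C\to T_xB\oplus T_yB\xrightarrow{\ \dd f_x-\dd f_y\ }T_{f(x)}B\to0
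\]
to the exact sequence $0\to T_{f(x)}B\to T_{e(x)}(TB)\to T_{f(x)}B\to0$. It induces $\dd\varsigma$ on the first terms and the identity on the last. So the index equals the intersection sign, up to a sign depending only on $b$, and we have a $\delta$-pair.

A non-compact component of $C$ accumulates at the diagonal or at the boundary of $N'\times N'$. We join each double point in such a component, by a path in $C$, to a point $(x,y)$ which either is very close to the diagonal or has a coordinate, say $x$, outside $N$. In the first case we insert one of Whitney's local self-intersections~\cite{Whitney} in a tiny ball near $x$. This creates one double point, whose sign as an ordered pair can be prescribed. In the second case we push a thin finger from the sheet near $x$ across the sheet near $y$, along an arc close to the segment from $e(x)$ to $e(y)$ in $T_{f(x)}B$. This creates two double points of opposite signs, neither of which is a double point of $e|_N$.

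These modifications can be made in disjoint small balls, and they move $\pi e$ as little as we wish. After a short extension of the paths, each old double point in a non-compact component forms a $\delta$-pair with a new one. This proves the claim.

\emph{Step 3: removing the pairs.} Since $b\geq3$, we may perturb all the paths to disjoint embedded arcs whose interiors avoid the preimages of double points. For each pair and each $s$, join $e(x_s)$ to $e(y_s)$ by the path which lies over the short geodesic between their projections and is linear in a parallel frame. These paths are constant for $s=0,1$. They therefore define a map to $TB$ of the disc
\[
 D=\{(s,r):0\leq s\leq 1,\ 0\leq r\leq s(1-s)\}\,,
\]
under which each segment $s=\text{const}$ projects to a set of diameter less than $\delta$. As $b\geq3$, general position allows us to approximate these maps by disjoint embedded Whitney discs, with the same diameter bound, whose interiors miss $e(N')$.

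The signs are opposite, so each disc has the standard neighbourhood in $\R^2\times\R^{b-1}\times\R^{b-1}$ used in the Whitney trick~\cite[\S6]{MilnorH}. In this model one sheet is pushed across $D$ by changing only the coordinate $r$, within an arbitrarily small neighbourhood of $D$. This removes the pair, creates no double points, and moves $\pi e$ by less than $2\delta$. The moves have disjoint supports. The resulting map embeds $N$, and its projection is within $3\delta$ of $f$.
\end{proof}

\subsection{Isotopies to the zero section}
From now on, $N\subset B$ is a compact connected submanifold of codimension zero, with $N=B$ if $B$ is closed, and $K\subset M$ is its preimage. Every cocompact set lies in the interior of such a $K$, so it is enough to consider these. The isotopies that we construct in $E$ must lie in a prescribed homotopy class, since otherwise their lifts to $V$ could end at the wrong map.

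\begin{lemma}\label{lem:isotopy}
Assume that $b\geq2$ and $b+d\geq3$. Let $e:K\to V$ be an equivariant embedding which is $G$-homotopic to $z$. Then $e$ is equivariantly isotopic to $z$, except possibly when $B$ is closed and $(b,d)=(3,0)$. In that case $e$ is a uniform limit of embeddings equivariantly isotopic to $z$.
\end{lemma}
\begin{proof}
Let $F_t:N\to E$ be the quotient of a $G$-homotopy from $z$ to $e$. For the first assertion it suffices, by (L1) and (L2), to deform $F$ relative to its ends into a smooth isotopy. Recall that $\dim E=2b+d$.

\emph{Case 1: $B$ is not compact.} Then $\partial N\neq\emptyset$, so $N$ has a handle decomposition without $b$-handles. Hence $N$ can be shrunk by an isotopy into any neighbourhood of a compact spine $\Sigma$, which is a finite union of submanifolds of dimension at most $b-1$. The space of injective linear maps $\R^b\to\R^{2b+d}$ is $(b-1)$-connected. The pair $(N\times I,N\times\partial I)$ has, up to homotopy, relative cells of dimension at most $b$. So the differentials of $z$ and $\bar e$ extend to a family of fibrewise injective maps $TN\to TE$ covering $F$. By the Smale--Hirsch theorem we may assume that each $F_t$ is an immersion.

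Since $2(b-1)+1<\dim E$, a small perturbation relative to the ends makes each $F_t$ injective on $\Sigma$. By compactness, all $F_t$ are then embeddings on one neighbourhood of $\Sigma$. Let $\rho_s:N\to N$ be an isotopy from the identity to an embedding into this neighbourhood. The concatenation of $z\rho_s$, $F_t\rho_1$ and $\bar e\rho_{1-s}$ is an isotopy, and it is homotopic to $F$ relative to its ends.

\emph{Case 2: $B$ is closed.} We first find a compactly supported ambient topological isotopy $\phi_t$ of $E$ such that $\phi_1z=\bar e$ and $\phi_tz$ is homotopic to $F$ relative to its ends. Choose a closed disc bundle $Q\subset E$ containing the image of $F$ in its interior, and triangulate $B$ and $Q$ smoothly. A smooth embedding $B\to\Int Q$ is carried to a PL embedding by a compactly supported ambient topological isotopy~\cite{Munkres}. To construct $\phi_t$ we may therefore assume that $z$ and $\bar e$ are PL.

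The track $(x,t)\mapsto(F_t(x),t)$ is a homotopy equivalence $B\times I\to Q\times I$. With $m=b+1$ and $q=2b+d+1$ we have
\[
 q-m=b+d\geq3\,,\qquad 3m-2q+2=3-b-2d\leq0\,.
\]
By Theorem~\ref{thm:hudson}(i), the track is homotopic relative to the boundary to a PL embedding $c$. Take $\Theta_s$ from Theorem~\ref{thm:hudson}(ii), and let $\phi_s$ be its restriction to $Q\times\{1\}$, extended by the identity to $E$. Consider the square of maps $x\mapsto\mathrm{pr}_Q\Theta_s(z(x),t)$. It equals $z$ on the sides $s=0$ and $t=0$, $\mathrm{pr}_Qc$ on the side $s=1$, and $\phi_sz$ on the side $t=1$. Thus $\phi_s$ has the required properties.

The inequality $2\dim E>3(b+1)$ is equivalent to $b+2d>3$, and holds unless $(b,d)=(3,0)$. When it holds, Theorem~\ref{thm:haefliger} approximates $\phi_tz$ by a smooth isotopy with the same ends. A sufficiently close approximation lies in the same homotopy class, which proves the first assertion.

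Finally, let $(b,d)=(3,0)$, so that $\dim E=6$. By Theorem~\ref{thm:fragment}, $\phi_t$ is a composition of isotopies $\phi^i_t$ supported in coordinate balls, and each $\phi^i_1$ is uniformly close to a diffeomorphism $g$ supported in the same ball. Put $g_\lambda(x)=\lambda g(x/\lambda)$ for $0<\lambda\leq1$. As $\lambda$ decreases from $1$, the maps $g\circ g_\lambda^{-1}$ form a smooth isotopy in the ball which starts at the identity and converges uniformly to $g$. Stopping at a small $\lambda$, we obtain a smooth isotopy $g^i_t$ in the ball with $g^i_1$ close to $\phi^i_1$.

As $d=0$, the map $V^H\to E$ is a covering, and ambient isotopies of $E$ lift uniquely to equivariant ambient isotopies of $V$. By (L2), the lift of $\phi_t$ carries $z$ to $e$. The covering is trivial over each ball, and the lifts of $\phi^i_t$ and $g^i_t$ preserve its sheets. Their final maps are therefore uniformly close. The composition of the lifts of the $g^i_t$ is a smooth equivariant isotopy carrying $z$ to an embedding as close to $e$ as we wish.
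\end{proof}

\subsection{Universality on the tangent bundle}
Most of the low-dimensional cases left out above are covered by a direct construction.

\begin{lemma}\label{lem:curvature}
If $B$ admits a complete metric of non-positive sectional curvature, then every smooth admissible map $h$ is realisable at order two.
\end{lemma}
\begin{proof}
By the Cartan--Hadamard theorem, the quotient of a $G$-homotopy from the inclusion of $K$ to $h|_K$ is homotopic, relative to its ends, to $(t,x)\mapsto\exp_x(t\xi(x))$ for a smooth vector field $\xi$ on $N$. By (L2) this homotopy has a smooth lift $h_t$ from the inclusion to $h|_K$. Put $u(t,p)=h_{t^2}(p)$, so that $\dot u(0,\cdot)=z$. The quotient of $\dot u(t,\cdot):K\to V$, followed by the natural map $E\to TB$, is $x\mapsto2t\,\mathcal G_{t^2}(\xi(x))$, where $\mathcal G$ is the geodesic flow of $B$. This is an embedding for $t>0$. Now apply (L1) and Lemma~\ref{lem:criterion}.
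\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
Let a Lie group $G$ act properly, with one orbit type, on a connected manifold $M$.
\begin{itemize}
\item[(i)] An equivariant diffeomorphism of $M$ is approximable at order two if and only if it is admissible.
\item[(ii)] Every admissible diffeomorphism is realisable at order two, except possibly when $d=0$ and $M/G$ is a closed $3$-manifold.
\item[(iii)] A continuous equivariant map $M\to M$ is approximable at order two if and only if it is admissible, except possibly when $d=0$ and $M/G$ is $S^2$ or $\RP^2$.
\end{itemize}
In the excepted cases, the conclusions of (ii) and (iii) hold at order three.
\end{theorem}
\begin{proof}
Admissibility is necessary by Theorem~\ref{thm:obstruction}. Let $h$ be admissible. For the approximation statements we may assume that $h$ is smooth on the cocompact sets under consideration. If $b\leq1$, or if $B$ is a surface other than $S^2$ and $\RP^2$, then $B$ has a complete flat or hyperbolic metric, and all assertions follow from the construction in Lemma~\ref{lem:curvature}. Two cases remain.

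Suppose first that $b\geq2$ and $b+d\geq3$. If $h$ is a diffeomorphism, then $e=z\circ h$ is an equivariant embedding of $K$ which is $G$-homotopic to $z$. Lemma~\ref{lem:isotopy} and Theorem~\ref{thm:conversion}(b) give (i) and (ii).

For a general $h$, there is an embedding $\bar e:N\to E$ with $\pi\bar e$ arbitrarily close to $\bar h$. This follows from general position if $d\geq1$, as then $\dim E\geq2b+1$, and from Lemma~\ref{lem:lift} if $d=0$. Lift the short geodesic homotopy from $\bar h$ to $\pi\bar e$ to $M$, orthogonally to the orbits. It ends at a smooth equivariant map $h'$ close to $h$. Since $V$ is the pull-back of $E$, the pair $(h',\bar e)$ defines an equivariant map $e:K\to V$ with $\pi e=h'$. It is an embedding by (L1), and it is $G$-homotopic to $z\circ h'$ and hence to $z$. Lemma~\ref{lem:isotopy} and Theorem~\ref{thm:conversion}(b) now give (iii).

Suppose next that $d=0$, that $B$ is $S^2$ or $\RP^2$, and that $h$ is a diffeomorphism. Let $h_t$ be a $G$-homotopy from the identity to $h$. On these two surfaces, a diffeomorphism homotopic to the identity is isotopic to it~\cite{Smale,Earle}. Choose an isotopy $\bar g_t$ from the identity to $\bar h$. The lifts of $\bar g_t$ and $\bar h_t$ to $S^2$ that start at the identity both end at the unique lift of $\bar h$ of degree one. So for each $x$ the paths $\bar g_t(x)$ and $\bar h_t(x)$ are homotopic with fixed endpoints. As $M^H\to B$ is a covering, $\bar g_t$ lifts to an equivariant isotopy $g_t$ from the identity to $h$. Theorem~\ref{thm:conversion}(b), applied to $z\circ g_t$, gives (i) and (ii).

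In the excepted cases we have $b\in\{2,3\}$, and $E\oplus E$ has dimension $3b\geq2b+2$. By general position, maps $B\to E\oplus E$ can be approximated by embeddings, and homotopies between embeddings by isotopies with the same ends. This replaces Lemmas~\ref{lem:lift} and~\ref{lem:isotopy} in the argument above, and we conclude by Theorem~\ref{thm:conversion}(a) with $k=2$.
\end{proof}

For these actions, the model~\eqref{eq:second} is therefore a universal approximator of equivariant diffeomorphisms precisely when all of them are admissible. For the trivial group and a closed manifold, the theorem reads as follows.

\begin{corollary}\label{cor:closed}
Let $M$ be a closed connected manifold. If $M$ is not $S^2$ or $\RP^2$, the uniform closure of the outputs of~\eqref{eq:second} is the homotopy class of the identity in $C(M,M)$. If $\dim M\neq3$, a diffeomorphism of $M$ is an output of~\eqref{eq:second} if and only if it is homotopic to the identity.
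\end{corollary}

\begin{remark}
In practice $\psi$ is replaced by a neural network. Suppose that a family of locally Lipschitz equivariant networks approximates every smooth equivariant $\psi$ uniformly on compact sets. By Gr\"onwall's inequality, our approximation statements then hold for that family as well.
\end{remark}

\begin{example}
Let $\SO(2)$ act on $M=\R^2\setminus\{0\}$. In polar coordinates, every equivariant map has the form $(r,\theta)\mapsto(a(r),\theta+\beta(r))$ with $a>0$, and it is admissible by linear interpolation. By Lemma~\ref{lem:curvature}, each smooth one is realised exactly on every closed annulus. This includes the map $(r,\theta)\mapsto(1/r,\theta)$ learned numerically in~\cite[Example 4.9]{APO}.
\end{example}

\begin{example}
Milnor~\cite{Milnor7} found a diffeomorphism of $S^6$ of degree one which is not smoothly isotopic to the identity. It is not the time-one map of any time-dependent vector field on $S^6$. By Corollary~\ref{cor:closed}, it is exactly the output of a second-order NODE started from rest.
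\end{example}

\section{Arbitrary actions and higher-order NODEs}\label{sec:higher}
We now drop the assumption on orbit types. By raising the order of the equation, we obtain an exact characterisation which covers all smooth maps and has no exceptional cases.

\subsection{Exact realisation from rest}
The idea is to record the way back to the input in a list of tangent vectors, using the broken geodesics of Morse theory, and then to shorten the list by Whitney's method of generic projection.

\begin{theorem}\label{thm:higher}
Let a Lie group $G$ act properly on a connected $n$-manifold $M$, and let $h:M\to M$ be smooth and equivariant. The following are equivalent:
\begin{itemize}
\item[(i)] $h$ is admissible,
\item[(ii)] $h$ is realisable at order $2n+3$,
\item[(iii)] $h$ is approximable at some order.
\end{itemize}
A continuous equivariant map is approximable at order $2n+3$ if and only if it is admissible.
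\end{theorem}
\begin{proof}
By Theorem~\ref{thm:obstruction} and smoothing, it is enough to realise the end $h_1$ of a smooth $G$-homotopy $h_t$ of the inclusion on a cocompact set $K$. Choose $\ell$ so large that consecutive points of the sequence
\[
 x_j=h_{jt/\ell}(p)\,,\qquad j=0,\dots,\ell\,,
\]
are closer than the injectivity radius, for all $t\in I$ and all $p$ near $K$. Let $w^j\in T_{x_\ell}M$ be the vector $\exp_{x_j}^{-1}(x_{j-1})$, parallel transported along the broken geodesic through $x_j,\dots,x_\ell$. Then $w_t(p)=(w^1,\dots,w^\ell)\in T^\ell M$ is smooth and equivariant, with $w_0=z$ and $\pi w_t=h_t$.

Define a smooth map $P:T^\ell M\to M$ as follows. Follow the geodesic of the last vector for unit time, carrying the others along by parallel transport, and repeat with the remaining vectors. This retraces the broken geodesic, so $P(w_t(p))=p$. Hence every $w_t$ is an embedding.

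Put $k=2n+2$. A matrix $\Lambda\in\R^{k\times\ell}$ defines an equivariant bundle map $T^\ell M\to T^kM$ by taking linear combinations of the vectors. We claim that, for almost every $\Lambda$, all the maps $\Lambda w_t$ are embeddings.

Injectivity can only fail at triples $(t,p,q)$ with $p\neq q$ and $h_t(p)=h_t(q)$. At such a triple $w_t(p)-w_t(q)\neq0$. In a local frame of $TM$ this difference is an $\ell\times n$ matrix, defined for all nearby triples. One of its columns is a smooth nowhere vanishing function $c:O\to\R^\ell$ on a neighbourhood $O$ of the triple in $I\times M\times M$. A failure of injectivity at $a\in O$ implies $\Lambda c(a)=0$. The set of pairs $(a,\Lambda)$ satisfying this equation is a manifold of dimension
\[
 (2n+1)+k\ell-k<k\ell\,,
\]
so its projection to $\R^{k\times\ell}$ has measure zero. Countably many sets $O$ cover all the triples in question.

Similarly, the differential of $\Lambda w_t$ can only kill a vector $\xi\neq0$ if $\dd h_t(\xi)=0$, and then $\dd w_t(\xi)$ is a non-zero vertical vector. The pairs $(t,\xi)$ again lie in a manifold of dimension $2n+1$, and the same count applies. This proves the claim. Theorem~\ref{thm:conversion}(a), applied to $e_t=\Lambda w_t$, gives a NODE of order $k+1=2n+3$ with output $h_1$ on $K$.
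\end{proof}

We do not claim that $2n+3$ is optimal. The next example shows that it cannot be replaced by two. It uses a complex from~\cite[Example 2.9]{AM}.

\begin{example}\label{ex:order}
Let $G=\{1,\iota\}$ act on $X=S^3\times S^3$ by exchanging the factors, and on $M=X\times S^9$ trivially on the last factor. We construct a smooth admissible map which is not realisable at order two.

Let $Z$ be obtained from $S^2$ by attaching two $4$-cells, one along a map $\alpha:S^3\to S^2$ of Hopf invariant $2$, and one along the composition of $\alpha$ with the antipodal map. The antipodal action extends to a free action on $Z$ exchanging the two cells. There is no equivariant map $Z\to S^2$. Indeed, its restriction to $S^2$ would have odd degree $m$, and its composition with $\alpha$ would be null-homotopic while having Hopf invariant $2m^2$.

Let $\Delta\subset X$ be the diagonal, fix $o\in\Delta$, and let $\mathcal F$ be the $G$-space of paths in $X$ from $o$ to $X\setminus\Delta$. This is the homotopy fibre of the inclusion $X\setminus\Delta\to X$. Since $X\setminus\Delta$ deformation retracts to the antidiagonal, the inclusion is injective on $\pi_3$. Hence $\pi_3(\mathcal F)$ is a quotient of $\pi_4(X)=\Z_2\oplus\Z_2$. The short geodesics normal to $\Delta$ at $o$ give an equivariant map $S^2\to\mathcal F$. As $\alpha$ is twice a generator of $\pi_3(S^2)$, this map extends equivariantly to $Z$.

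We obtain an equivariant map $Z\to X\setminus\Delta$ which is $G$-homotopic in $X$ to the constant $o$. Together with a topological embedding of the $4$-complex $Z/G$ in $S^9$, it embeds $Z$ equivariantly in $M$. Equivariant homotopy extension gives a map $h:M\to M$, $G$-homotopic to the identity, with
\[
 h(Z)\subset\{o\}\times S^9\,.
\]
We can make $h$ smooth and keep this property. To do so, approximate $h$ by a smooth equivariant map, and compose with a smooth radial map of $X$ which collapses a small ball around $o$ to its centre.

Suppose that $h$ is the output of a second-order equivariant NODE. The final state $e(p)=\dot u(1,p)$ is equivariant, and it is injective by uniqueness of solutions. For $p\in Z$ we have $h(p)=h(\iota p)$, so $e(p)-e(\iota p)$ is a non-zero vector in the $(-1)$-eigenspace of $\iota$ on $T_{h(p)}M$. This eigenspace is the $3$-dimensional normal space of $\Delta$ at $o$. Normalising gives an equivariant map $Z\to S^2$, which is a contradiction.
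\end{example}

\subsection{Embedding in autonomous flows}
Theorems 4.1 and 4.5 of~\cite{APO} are formulated with an autonomous flow and an initial velocity that depends on the input. We close with a statement of the same form, in which the initial jet is smooth and the flow is a fixed generalisation of the geodesic flow. Let $\Phi^k$ be the flow on $T^kM$ of the equation $\nabla_t^k\dot u=0$. It is complete and equivariant. Its trajectories are the curves whose velocity, expressed in a parallel frame, is a polynomial of degree less than $k$.

\begin{theorem}\label{thm:flow}
Let $G$ act properly on $M$. A smooth equivariant map $h$ is admissible if and only if, for every cocompact $K$, there are $k\geq1$ and a smooth equivariant section $\sigma$ of $T^kM$ such that
\[
 h(p)=\pi\Phi^k(1,\sigma(p))\qquad\text{for all }p\in K\,.
\]
\end{theorem}
\begin{proof}
Such a map is admissible by Theorem~\ref{thm:obstruction}. For the converse we use Cartan's development of curves. Let $h_t$ be a smooth $G$-homotopy from the inclusion to $h$ on a cocompact neighbourhood $K'$ of $K$. For $p\in K'$ and $\xi\in T_pM$ with $|\xi|\leq1$, let $\xi(t)$ be the parallel field along $h_t(p)$ starting at $\xi$, and put
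\[
 \gamma_\xi(t)=\exp_{h_t(p)}(t\xi(t))\,,\qquad F_p(\xi)=\gamma_\xi(1)\,.
\]
Then $F_p(0)=h(p)$, and the differential of $F_p$ at $0$ is an isometry.

Let $c_\xi:I\to T_pM$ be the velocity of $\gamma_\xi$, parallel transported back to $p$. Replace $c_\xi$ by its Bernstein polynomial of degree $k-1$, and let $F^k_p(\xi)$ be the endpoint of the curve from $p$ having this transported velocity. The Bernstein polynomials converge uniformly in $t$, together with their first derivatives in $\xi$. By continuous dependence of the solutions of an ODE and of its linearisation, $F^k_p\to F_p$ in $C^1$. The convergence is uniform in $p$, since the construction is equivariant and $K'$ is cocompact.

By the inverse function theorem there is $\rho>0$ such that, for large $k$, the equation $F_p^k(\xi)=h(p)$ has exactly one solution with $|\xi|<\rho$, and this solution is non-degenerate. It is therefore smooth in $p$, and it is equivariant by uniqueness. Let $\sigma(p)$ be the initial $k$-jet of the corresponding curve, multiplied by an invariant cut-off function equal to one on $K$ and supported in the interior of $K'$.
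\end{proof}

\section{Conclusion}
We have shown that equivariant homotopy to the identity is the precise condition for approximation by augmented equivariant NODEs. For proper actions with one orbit type, the tangent bundle proposed in~\cite{APO} is large enough to approximate every admissible diffeomorphism. Outside two low-dimensional cases, it also suffices for their exact realisation and for the approximation of all admissible continuous maps. For arbitrary proper actions, an order depending only on $\dim M$ gives exact realisation of all smooth admissible maps.

Several questions remain open. We do not know whether the two exceptions in Theorem~\ref{thm:main} are genuine, or whether order two suffices for approximation when there are several orbit types; Example~\ref{ex:order} only rules out exact realisation. We have not characterised the outputs of autonomous second-order equations started from rest, and we have not treated non-proper actions. Finally, our constructions use rapid oscillations and give no useful bound on $\psi$. Quantitative versions would be needed to estimate the size of the networks required in applications.

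\end{document}
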